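# Optimistic Online Non-stochastic Control with Noisy Forecasts: The Minimax Price of Noise, Bias and Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy regret bounds of optimistic controllers for online Non-stochastic Control (NSC) scale with the root of the total squared forecast error. If the oracle is noisy in every slot, this gives $\sqrt T$, the rate with no oracle at all. We show that such an oracle is worth much more, and we determine its worth up to logarithmic factors. Suppose the controller previews $k$ disturbances and receives $k$ unbiased cost forecasts with constant noise. The minimax policy regret is then $T^{1/3}+T^{1/2}k^{-1/4}$ for Lipschitz convex costs and $T^{1/5}+(T/k)^{1/3}$ for smooth convex costs. Both rates follow from one formula, which also covers Hölder-smooth costs, large noise and adversarial bias. A single controller attains the formula without knowing the smoothness, noise or bias, and keeps $\tilde{\mathcal O}(\sqrt T)$ regret for arbitrary forecasts. The matching lower bound holds on a scalar system with Gaussian forecast noise.

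## I. Introduction

We work in the NSC framework of [2]. In slot $t$, a controller sees the state $x_t\in\mathbb R^{d_x}$ and picks an action $u_t\in\mathbb R^{d_u}$. A convex cost $c_t$ is then revealed, the controller pays $c_t(x_t,u_t)$, and the known system moves to

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0.$$

An adversary fixes the costs and the bounded disturbances $w_t$ before play. Write $z_t=(x_t,u_t)$, and let $z_t^\pi=(x_t^\pi,u_t^\pi)$ be the trajectory of a policy $\pi$ under the same disturbances. The *policy regret* against a class $\Pi$ is

$$\mathcal R_T\doteq\sum_{t=1}^Tc_t(z_t)-\min_{\pi\in\Pi}\sum_{t=1}^Tc_t(z_t^\pi).$$

Without forecasts its optimal order is $\sqrt T$. Mhaisen and Iosifidis [1] added an untrusted *prediction oracle* for future costs. For linear costs, they bounded the regret by the root of the accumulated squared prediction errors.

### A. Motivation

A bound of this kind improves on $\sqrt T$ only if the average error tends to zero, and forecasters rarely meet this condition. The oracle in the experiments of [1] does not. It reports the true cost with probability $0.9$ or $0.1$, and a random cost otherwise, so the bound has order $\sqrt T$ in both cases. Yet after rescaling, its errors are pure noise, and noise averages out. A bound that sees only the size of the errors cannot express this.

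Exploiting noisy forecasts in a dynamical system raises two difficulties. **First**, acting on noise makes the policy fluctuate, and a system with a state charges for fluctuations. Averaging over a long window reduces them, but it delays the feedback and amplifies any bias. **Second**, standard updates are nonlinear in the forecast, so they turn centered noise into a systematic loss.

We therefore ask: *what is the best possible policy regret, as a function of the oracle's noise, bias and lookahead?*

### B. Contributions

Let $\sigma\ge1$ be the noise level, $\mathcal B$ the root of the total squared bias, and $k$ the lookahead. Let $r\in[1,2]$ be the smoothness exponent of the costs, with $r=1$ for Lipschitz costs and $r=2$ for smooth costs. We prove that, up to logarithmic factors, the minimax policy regret is

$$\Phi\doteq\min\left\{\sqrt T,\ \max\left\{\mathcal B,\ \big(\sigma^r(\sigma+\mathcal B)^rT\big)^{\frac1{2r+1}},\ \Big(\frac{\sigma^rT}{k^{r/2}}\Big)^{\frac1{r+1}}\right\}\right\}.\tag{1}$$

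Theorem 1 attains $\Phi$ with high probability, using a controller that does not know $r$, $\sigma$ or $\mathcal B$. Theorem 2 shows that no controller does better, even one that knows them.

For the first difficulty, we reduce NSC to an experts problem over overlapping windows, with movement priced in Hellinger distance. For the second, we use an exponential update that is exactly linear near the origin.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV presents and analyzes the controller `OptEW-C`, and Sec. V proves the lower bounds.

## II. Related Work

The $\sqrt T$ guarantee for NSC is due to [2]. Xu [3] extends it to general policy classes by averaging counterfactual trajectories, and we also average over policies. Optimistic learning [4] reached NSC in [1], through the delayed-feedback results of [5], and was extended to constraints in [6]. These bounds depend on the magnitudes of the errors. Jiang, Li and Xie [7] bound dynamic policy regret for strongly convex costs with exact short-term forecasts. Under a norm switching cost, one exact step of lookahead leaves the minimax rate unchanged [8].

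Stochastic forecast errors are studied for smoothed optimization in [9], [10]. There the truth is the forecast plus random innovations, and the costs have special structure. Here the truth is an arbitrary fixed sequence and the forecast is a noisy reading of it.

For stateless problems, weak side information is known to beat $\sqrt T$. Examples are hints correlated with the cost [11], comparison probes [13], [14], and stochastic side channels [15]. From [11] and [14] we take the idea that the gain from a hint can cancel the variance term in a regret bound. The closest work that charges for movement is that of Bhaskara et al. [12]. They consider linear costs, one-step hints positively correlated with the cost, and movement cost $\|x_t-x_{t+1}\|^r$. Their tight rates range from $\log T$ at $r=2$ to $\sqrt T$ at $r=1$. Our forecasts may point the wrong way in nearly half of the slots, and our costs are general convex functions of a state. The rates we obtain are different, and they fall below $\sqrt T$ even at $r=1$. To our knowledge, (1) is new, including its cases $T^{1/3}$ and $T^{1/5}$.

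We reuse three further ideas: the be-the-leader argument [16], averaging plans over overlapping horizons [17], and hedging at constant cost relative to one distinguished expert [18], [19].

## III. Preliminaries

**Notation.** We write $h_{a:b}=\sum_{s=a}^bh_s$ and $y_+=\max\{y,0\}$. For distributions $P,Q$ on $\Pi$ and $y\in\mathbb R^\Pi$, set

$$H(P,Q)^2=\sum_\pi\big(\sqrt{P(\pi)}-\sqrt{Q(\pi)}\big)^2,\qquad\|y\|_P^2=\sum_\pi\frac{y(\pi)^2}{P(\pi)}.$$

The Hellinger distance $H$ is a metric bounded by $\sqrt2$. It satisfies $H(P,Q)^2\le\mathrm{KL}(P\|Q)$ and $H(P,Q)\le\|Q-P\|_P$. We take $T\ge4$. The symbol $\tilde{\mathcal O}$ hides polynomials in $\log T$, $\log|\Pi|$ and the constants $l,\beta,U,\kappa_B,1/\delta$ below. It hides no dependence on $\sigma$, $\mathcal B$ or $k$.

**Policy class.** The class $\Pi$ consists of $N$ policies. Each action $u_t^\pi$ is a function of $w_1,\dots,w_{t-1}$ with $\|u_t^\pi\|\le U$. Actions and disturbances before slot $1$ are zero.

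This covers the Disturbance Action Controllers (DAC) of [1], [2], namely $u_t=\sum_{i=1}^pM^{[i]}w_{t-i}$ with $\|M\|\le\kappa_M$. A $1/T$-net of this ball has $\log N=\mathcal O(pd_xd_u\log T)$ and changes the benchmark cost by $\mathcal O(1)$. Our actions are mixtures of policies' actions, so they are then DAC actions too.

**Assumption 1.** $\|A\|_{\rm op}\le1-\delta$ for some $\delta\in(0,1]$, and $\|B\|_{\rm op}\le\kappa_B$.

The pair $z_t$ equals $\sum_{s\le t}\Psi_{t-s}u_s$ plus a term that does not depend on the actions. Here $\Psi_0u=(0,u)$ and $\Psi_iu=(A^{i-1}Bu,0)$ for $i\ge1$. With $Z\doteq U(1+\kappa_B/\delta)$ and $d\doteq\lceil\delta^{-1}\log T\rceil$,

$$U\sum_{i\ge0}\|\Psi_i\|_{\rm op}\le Z,\qquad U\sum_{i>d}\|\Psi_i\|_{\rm op}\le Z/T.\tag{2}$$

**Cost functions.** One condition covers all degrees of smoothness.

**Assumption 2.** Each $c_t$ is convex and $l$-Lipschitz. It is revealed together with a map $g_t$, with $\|g_t(\cdot)\|\le l$, such that for all $z,z'$,

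$$c_t(z')\le c_t(z)+\langle g_t(z),z'-z\rangle+\beta\|z'-z\|^r.$$

For $r=1$, every Lipschitz convex cost qualifies, with $g_t=0$ and $\beta=l$. For $r>1$, $g_t$ is the gradient.

**Predictions.** Before choosing $u_t$, the controller has a forecast $(\tilde c_s,\tilde g_s)$ and the disturbance $w_s$ for every $s<t+k$. Proposition 2 explains the need for the disturbance preview. The forecast error along a policy is the vector

$$\Delta_t(\pi)\doteq\big(\tilde c_t(z_t^\pi)-c_t(z_t^\pi),\ \tilde g_t(z_t^\pi)-g_t(z_t^\pi)\big).$$

**Assumption 3.** $\Delta_t(\pi)=\xi_t(\pi)+b_t(\pi)$. The *noise* $\xi_t$ is adapted to a filtration $(\mathcal F_t)$, and for all $y$ and $\pi$,

$$\mathbb E\big[e^{\langle y,\xi_t(\pi)\rangle}\mid\mathcal F_{t-1}\big]\le e^{\sigma^2\|y\|^2/2}.$$

The *bias* $b_t$ is arbitrary and may depend on the noise. We set $\mathcal B^2\doteq\sum_t\max_\pi\|b_t(\pi)\|^2$.

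Every oracle satisfies this with $\xi_t=0$, and the guarantee below holds for each valid decomposition. Noise is centered *given the costs*, so anything the oracle systematically misses counts as bias. The experimental oracle of [1], divided by its success probability $\rho$, has $\sigma=\mathcal O(1/\rho)$ and $\mathcal B=0$. We study persistent noise and normalize to $\sigma\ge1$.

## IV. Online Control with Noisy Optimism

We first define a base controller $\mathsf C(m,\eta)$, with an integer period $m\ge d$ and a learning rate $\eta$. It can be started at any slot, which we renumber as slot $1$. The trajectories $z_t^\pi$ are not restarted.

Let $\chi(y)=3y^2-2y^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Define the tapers

$$\phi_0(s)=1-\chi(s/m),\qquad\phi_j(s)=\chi(s/m-j+1)-\chi(s/m-j)\quad(j\ge1),$$

which are nonnegative and sum to one. Let $\omega_j(t)=\frac1{d+1}\sum_{s=t-d}^t\phi_j(s)$. *Window* $I_j$ consists of the slots $t\ge1$ within the horizon that satisfy $(j-1)m<t\le(j+2)m$. Each slot lies in at most three windows. The *scores* of window $j$ are

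$$\lambda_{j,t}(\pi)\doteq\omega_j(t)c_t(z_t^\pi)+\Big\langle g_t(z_t^\pi),\sum_{s=t-d}^t\big(\phi_j(s)-\omega_j(t)\big)\Psi_{t-s}u_s^\pi\Big\rangle,\qquad\Lambda_j\doteq\sum_{t\in I_j}\lambda_{j,t}.$$

We have $\lambda_{j,t}=0$ for $t\notin I_j$, and

$$\sum_j\lambda_{j,t}(\pi)=c_t(z_t^\pi).\tag{3}$$

By (2), $|\lambda_{j,t}(\pi)-\lambda_{j,t}(\pi')|\le4lZ\le G$, where $G\doteq10\,lZd^{3/2}$.

Let $P_j\propto\exp(-\eta\Lambda_{0:j})$. For $j<0$, set $\Lambda_j=0$ and let $P_j$ be uniform. When window $j$ opens, $P_{j-3}$ is known. The controller forms a hint $Y_j$ for $\Lambda_{j-2:j}$, using true costs for past slots and forecasts for the slots of $I_j$. This is possible when $3m\le k$. The *plan* for window $j$ is

$$q^j(\pi)=P_{j-3}(\pi)\,\mathsf e\big(s_j-\eta Y_j(\pi)\big),\qquad\mathsf e(y)\doteq(1+\hat y)e^{y-\hat y}.\tag{4}$$

Here $\hat y$ is $y$ clipped to $[-\tau,\tau]$, with $\tau\doteq10^{-3}$. The scalar $s_j$ makes $q^j$ sum to one. It exists because $\mathsf e$ increases continuously from $0$ to $\infty$.

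Each window also has a *guard*, which protects against a misleading plan. The guard keeps a distribution $v_t^j$ on $\Pi\cup\{\circ\}$, where $\circ$ stands for following the plan. It starts with mass $1-1/T$ on $\circ$ and $1/(NT)$ on each policy. For $t\in I_j$ it updates $v_{t+1}^j\propto v_t^j\exp(-\gamma\ell_t^j)$, where

$$\gamma=\frac1{21G\sqrt m},\qquad\ell_t^j(\circ)=0,\qquad\ell_t^j(\pi)=\lambda_{j,t}(\pi)-\langle q^j,\lambda_{j,t}\rangle+\frac{2G}{\sqrt m}.\tag{5}$$

With $q_t^j(\pi)\doteq v_t^j(\circ)q^j(\pi)+v_t^j(\pi)$, the action is

$$u_t=\sum_j\phi_j(t)\sum_\pi q_t^j(\pi)u_t^\pi.\tag{6}$$

Let $\mathcal L$ list the pairs $(m,\eta)$ with $m\in\{d,2d,4d,\dots\}$, $m\le k/3$, and $1/\eta\in\{1,2,4,\dots\}$, $1/\eta\le T$. Add the pair $(T,0)$, whose plans are uniform and which uses no predictions.

> **Algorithm 1** `OptEW-C`
>
> **Require:** system $(A,B)$, class $\Pi$, constants $l,U,\kappa_B,\delta,k,T$.
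>
> For $R=1,2,4,\dots$, and for each $(m,\eta)\in\mathcal L$ in turn, until the horizon ends:
>
> 1. Start $\mathsf C(m,\eta)$ at the current slot.
> 2. Compute the plan (4) of each window that opens in this slot.
> 3. Play (6), observe the cost, update the guards by (5), and advance one slot.
> 4. If $\max_\pi\sum_t\big(c_t(z_t)-c_t(z_t^\pi)\big)\le R$, with the sum taken since step 1, return to step 2.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $3d\le k\le T$. For arbitrary forecasts, `OptEW-C` has $\mathcal R_T=\tilde{\mathcal O}(\sqrt T)$. If Assumption 3 holds with $\sigma\ge1$, then with probability at least $1-1/T$,*

$$\mathcal R_T=\tilde{\mathcal O}(\Phi).$$

**Discussion.** For constant noise and $\mathcal B\le\sqrt T$, Theorems 1 and 2 give the following minimax rates, up to logarithms.

| Costs | Unbiased, lookahead $k$ | Bias $\mathcal B$, full lookahead |
|---|---|---|
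| Lipschitz convex | $T^{1/3}+T^{1/2}k^{-1/4}$ | $(1+\mathcal B)^{1/3}T^{1/3}$ |
| Smooth convex | $T^{1/5}+(T/k)^{1/3}$ | $(1+\mathcal B)^{2/5}T^{1/5}+\mathcal B$ |

*Bias-commensurate.* Throughout the table, the total squared error may be of order $T$. The regret still falls polynomially below $\sqrt T$ whenever $\mathcal B$ does and $k$ is a positive power of $T$. Noise and bias also interact. For smooth costs, a bias of $T^{1/5}$ raises the rate from $T^{1/5}$ to $T^{7/25}$.

*Lookahead-commensurate.* The system forgets an action after $d=\mathcal O(\log T)$ slots, yet forecasts remain useful far beyond that. Without bias, the rate keeps improving until $k=T^{2/3}$ for Lipschitz costs and $k=T^{2/5}$ for smooth costs.

The proof has two parts. Sec. IV-A reduces control to learning over windows. Sec. IV-B analyzes the update (4) and completes the proof.

### A. NSC is an experts problem with Hellinger movement

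Fix any sequence of distributions $\mathbf q=(q^j)_{j\ge0}$. Put $q_s=\sum_j\phi_j(s)q^j$ and $\bar q_t=\sum_j\omega_j(t)q^j$. Let $\hat z_t(\mathbf q)$ be the pair produced at slot $t$ by the actions $\mathbb E_{\pi\sim q_s}u_s^\pi$ for $t-d\le s\le t$, and $\mathbb E_{\pi\sim\bar q_t}u_s^\pi$ for earlier $s$. Define

$$D_t(\mathbf q)\doteq c_t(\hat z_t(\mathbf q))-\sum_j\langle q^j,\lambda_{j,t}\rangle.$$

This function is convex in $\mathbf q$, and it depends only on those $q^j$ with $t\in I_j$.

**Lemma 1.** *Let $\mu\doteq\beta(4Zd^{3/2})^rm^{1-r}$. For all $\mathbf q$, $t$ and $n$,*

$$D_t(\mathbf q)\le\frac Gm,\qquad\sum_{t=1}^nD_t(\mathbf q)_+\le\mu\sum_{j=1}^{\lceil n/m\rceil}H(q^j,q^{j-1})^r.$$

*Proof.* Policies with $\bar q_t(\pi)=0$ have $q_s(\pi)=0$ for all $s\in[t-d,t]$, so we omit them. For the others, set

$$\zeta(\pi)=\sum_{s=t-d}^t\Big(\frac{q_s(\pi)}{\bar q_t(\pi)}-1\Big)\Psi_{t-s}u_s^\pi.$$

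With expectations over $\pi\sim\bar q_t$,

$$\hat z_t(\mathbf q)=\mathbb E[z_t^\pi+\zeta(\pi)],\qquad\sum_j\langle q^j,\lambda_{j,t}\rangle=\mathbb E\big[c_t(z_t^\pi)+\langle g_t(z_t^\pi),\zeta(\pi)\rangle\big].$$

Let $E_t=(\mathbb E\|\zeta(\pi)\|^2)^{1/2}$. Jensen's inequality and Assumption 2 give

$$D_t(\mathbf q)\le\min\{2lE_t,\ \beta E_t^r\}.\tag{7}$$

By Minkowski's inequality and (2), $E_t\le Z\max_{s\in[t-d,t]}\|q_s-\bar q_t\|_{\bar q_t}$. Since $\bar q_t$ is the average of these $q_s$,

$$E_t\le Z\sum_{s=t-d+1}^t\|q_s-q_{s-1}\|_{\bar q_t}\le2Z\sqrt d\sum_{s=t-d+1}^tH(q_s,q_{s-1}).\tag{8}$$

The last step uses $(\sqrt{q_s}+\sqrt{q_{s-1}})^2\le2(d+1)\bar q_t\le4d\,\bar q_t$.

For $s\le0$ we have $q_s=q_{s-1}$. For $(j-1)m\le s\le jm$ with $j\ge1$, we have $q_s=(1-\chi)q^{j-1}+\chi q^j$, where $\chi$ is evaluated at $s/m-j+1$. Given $a,b\ge0$, not both zero, consider $f=\sqrt{(1-\chi)a^2+\chi b^2}$ on $(0,1)$. Since $\chi(1-\chi)\ge3y^2(1-y)^2$, we have $\chi'\le2\sqrt3\sqrt{\chi(1-\chi)}$. Cauchy–Schwarz gives $(a+b)\sqrt{\chi(1-\chi)}\le f$. Hence

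$$|f'|=\frac{\chi'\,|b^2-a^2|}{2f}\le\sqrt3\,|b-a|.$$

Applying this to each coordinate yields

$$H(q_s,q_{s-1})\le\frac{\sqrt3}mH(q^j,q^{j-1}),\qquad j=\lceil s/m\rceil\ge1.\tag{9}$$

The first claim follows from (7)–(9) and $H\le\sqrt2$. For the second, raise (8) to the power $r$, use $(\sum_{i=1}^dy_i)^r\le d^{r-1}\sum_iy_i^r$, and sum over $t$. Each $s$ occurs for at most $d$ values of $t$, and each $j$ occurs for $m$ values of $s$. ∎

The next lemma accounts for the guards. It holds at every slot, which is what makes the restart test in Algorithm 1 valid.

**Lemma 2.** *Start $\mathsf C(m,\eta)$, with $m\le T$, after any actions bounded by $U$. For every $n$ and $\pi$, with $J=\lfloor n/m\rfloor-2$,*

$$\sum_{t=1}^n\big(c_t(z_t)-c_t(z_t^\pi)\big)\le\sum_{j=0}^J\big(\langle q^j,\Lambda_j\rangle-\Lambda_j(\pi)\big)+\mu\sum_{j=1}^JH(q^j,q^{j-1})^r+\tilde{\mathcal O}(\sqrt m).$$

*Proof.* Let $\mathbf q$ be the sequence of plans. Obtain $\mathbf q_t$ from it by replacing $q^j$ with $q_t^j$ whenever $t\in I_j$. Put $\theta_t^j=1-v_t^j(\circ)$.

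Let $t>d$ and $s\in[t-d,t]$. If $\phi_j(s)>0$, then both $s$ and $t$ lie in $I_j$. Comparing (6) with the actions that define $\hat z_t(\mathbf q_t)$, and using (2), gives

$$\|z_t-\hat z_t(\mathbf q_t)\|\le\frac{2Z}T+Z\sum_j\ \sum_{s\in I_j,\ t-d\le s<t}\|v_{s+1}^j-v_s^j\|_1.$$

For $t\le d$ this distance is at most $2Z$.

Next, $q_t^j$ is the mean of a random distribution that equals $q^j$ with probability $1-\theta_t^j$ and is a point mass otherwise. Convexity of $D_t$, a union bound and Lemma 1 give

$$D_t(\mathbf q_t)\le D_t(\mathbf q)_++\frac Gm\sum_{j:\,t\in I_j}\theta_t^j.$$

Summing over $t$, and using Lemma 1 and $lZd\le G$,

$$\sum_{t=1}^nc_t(z_t)\le\sum_jC_j+\mu\sum_{j=1}^{\lceil n/m\rceil}H(q^j,q^{j-1})^r+2lZ(d+1),\tag{10}$$

where

$$C_j\doteq\sum_{t\in I_j,\,t\le n}\Big(\langle q_t^j,\lambda_{j,t}\rangle+\frac Gm\theta_t^j+G\|v_{t+1}^j-v_t^j\|_1\Big).$$

Fix $j$ and drop it from $v$, $\ell$ and $\theta$. The sums below run over $t\in I_j$ with $t\le n$. We have $|\ell_t|\le3G$ and $\gamma|\ell_t|\le1$. Since $\ell_t(\circ)=0$,

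$$\langle v_t,\ell_t^2\rangle\le9G^2\theta_t,\qquad\|v_{t+1}-v_t\|_1\le2\langle v_t,|e^{-\gamma\ell_t}-1|\rangle\le12\gamma G\theta_t.$$

The inequality $e^{-y}\le1-y+y^2$ on $[-1,1]$ gives the usual exponential-weights bound. For each $i\in\Pi\cup\{\circ\}$, with initial mass $v(i)$,

$$\sum_t\langle v_t,\ell_t\rangle\le\sum_t\ell_t(i)+\frac1\gamma\log\frac1{v(i)}+\gamma\sum_t\langle v_t,\ell_t^2\rangle.$$

By (5), $\langle q_t^j,\lambda_{j,t}\rangle=\langle q^j,\lambda_{j,t}\rangle+\langle v_t,\ell_t\rangle-2G\theta_t/\sqrt m$. After substituting in $C_j$, the coefficient of $\theta_t$ is $G/m+21\gamma G^2-2G/\sqrt m\le0$. Taking $i=\circ$ and then $i=\pi$ gives

$$C_j\le\sum_t\langle q^j,\lambda_{j,t}\rangle+\frac{42G\sqrt m}T,\qquad C_j\le\sum_t\lambda_{j,t}(\pi)+G\sqrt m\,\big(6+21\log(NT)\big).$$

Use the first bound for $j\le J$. These windows have ended by slot $n$, and there are at most $T/m$ of them. At most three other windows have opened, and for them we use the second bound. In (10), at most three movement terms have $j>J$, and each is at most $2\mu=\tilde{\mathcal O}(1)$. Subtracting (3), summed over $t\le n$, proves the lemma. ∎

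### B. Noise enters the plans linearly

The plan $q^j$ estimates the leader $P_j$. We show that its error is a linear function of the forecast error, plus a remainder that is small *relative to the leader's own movement*. The ordinary exponential update lacks this property, because its remainder is present even when the leader stands still.

**Lemma 3.** *Let $Q$ and $P=Qe^y$ be positive distributions. There is a matrix $V$, depending only on $P$ and $Q$, such that $|V\epsilon|\le3\|\epsilon\|_\infty P$ coordinatewise for every $\epsilon$, and the following holds. If $\|\epsilon\|_\infty\le\tau^2$ and $q=Q\,\mathsf e(y+\epsilon+s)$ is a distribution, with $s$ a scalar, then*

$$|q-P|\le4\tau^2P,\qquad\|q-P-V\epsilon\|_P^2\le H(P,Q)^2/700.$$

*Proof.* Write $\log\mathsf e(x)=x-h(x)$, where $h(x)=\hat x-\log(1+\hat x)\in[0,\tau^2]$. Then $\log(q_i/P_i)=\epsilon_i+s-h_i$ with $h_i\in[0,\tau^2]$. These numbers cannot all be positive or all be negative, so $-\tau^2\le s\le2\tau^2$. Thus $|\log(q_i/P_i)|\le3\tau^2$, which proves the first inequality.

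Let $\mathcal C=\{i:|y_i|\le\tau/2\}$, and let $\bar\epsilon$ be the $Q$-weighted average of $\epsilon$ on $\mathcal C$ (zero if $\mathcal C$ is empty). Define $(V\epsilon)_i=Q_i(\epsilon_i-\bar\epsilon)$ on $\mathcal C$ and $(V\epsilon)_i=0$ elsewhere. Then $|V\epsilon|\le3\|\epsilon\|_\infty P$. The remainder $\varrho=q-P-V\epsilon$ sums to zero and satisfies $|\varrho|\le7\tau^2P$.

Put $H_i^2=(\sqrt{P_i}-\sqrt{Q_i})^2$. For $i\notin\mathcal C$,

$$H_i^2=P_i(1-e^{-y_i/2})^2\ge\tau^2P_i/25,\qquad\text{so}\qquad|\varrho_i|=|q_i-P_i|\le100H_i^2.$$

For $i\in\mathcal C$, the argument $y_i+\epsilon_i+s$ lies in $[-\tau,\tau]$, where $\mathsf e(x)=1+x$. Therefore

$$\varrho_i=(s+\bar\epsilon)Q_i-Q_i(e^{y_i}-1-y_i),\qquad0\le Q_i(e^{y_i}-1-y_i)\le Q_iy_i^2\le5H_i^2.$$

So $\varrho$ equals $(s+\bar\epsilon)Q\mathbf 1_{\mathcal C}$, whose entries share one sign, plus a vector of $\ell_1$ norm at most $100H(P,Q)^2$. As $\varrho$ sums to zero, $\|\varrho\|_1\le200H(P,Q)^2$. Finally, $\|\varrho\|_P^2\le7\tau^2\|\varrho\|_1\le H(P,Q)^2/700$. ∎

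We apply Lemma 3 with $Q=P_{j-3}$, $P=P_j$ and $\epsilon_j\doteq\eta(\Lambda_{j-2:j}-Y_j)$. By the definition of the scores,

$$\epsilon_j(\pi)=\eta\sum_{t\in I_j}\langle\alpha_{j,t}(\pi),\Delta_t(\pi)\rangle,\qquad\|\alpha_{j,t}(\pi)\|\le W\doteq1+Z.\tag{11}$$

For a fixed starting slot and a fixed pair $(m,\eta)$, the vectors $\alpha_{j,t}$, $\Lambda_j$ and $P_j$ are *deterministic*. Set

$$K_j=\mathrm{KL}(P_j\|P_{j-1}),\qquad\mathcal B_j^2=\sum_{t\in I_j}\max_\pi\|b_t(\pi)\|^2,\qquad L=\sqrt{2\log(4NT^5)}.$$

**Lemma 4.** *With probability at least $1-1/T$, the following holds for all starting slots and all $(m,\eta)\in\mathcal L$ with*

$$0<2W\eta\sqrt m\,(\sigma L+\mathcal B)\le\tau^2.\tag{12}$$

*For all $j$, $J$ and $\pi$, we have $\|\epsilon_j\|_\infty\le2W\eta\sqrt m(\sigma L+\mathcal B_j)\le\tau^2$ and*

$$\sum_{j=0}^J\big(\langle q^j,\Lambda_j\rangle-\Lambda_j(\pi)\big)\le\frac{1+\log N}\eta-\frac{K_{0:J}}{2\eta}.$$

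*Proof.* Split $y_j=\log(P_j/P_{j-1})$ as $y_j'+y_j''$, where $y_j'$ keeps the coordinates of magnitude at most one. We have $K_j=\langle P_j,y_j-1+e^{-y_j}\rangle$ and $y-1+e^{-y}\ge\frac13\min\{y^2,|y|\}$. Hence

$$\langle P_j,(y_j')^2\rangle\le3K_j,\qquad\langle P_j,|y_j''|\rangle\le3K_j.$$

Let $V_j$ be the matrix of Lemma 3 and put $f_j=-V_j^\top y_j'$. This vector is deterministic, and $\|f_j\|_1\le3\langle P_j,|y_j'|\rangle\le3\sqrt{3K_j}$.

*Concentration.* Let $\bar f_t=\sum_{j\le J:\,t\in I_j}\|f_j\|_1$. Each slot lies in at most three windows and $|I_j|\le3m$, so $\sum_t\bar f_t^2\le243\,mK_{0:J}$. By (11), the noise part of $\epsilon_j(\pi)$ is sub-Gaussian with parameter $W\eta\sigma\sqrt{3m}$.

Within one slot, sub-Gaussian parameters add, by Hölder's inequality. So slot $t$ contributes to the noise part of $\sum_{j\le J}\langle f_j,\epsilon_j\rangle$ a conditionally sub-Gaussian term with parameter $W\eta\sigma\bar f_t$. The whole noise part therefore has parameter at most $16W\eta\sigma\sqrt{mK_{0:J}}$.

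Over all starts, pairs, indices and policies, there are at most $2NT^4$ variables of these two kinds. Each exceeds $L$ times its parameter in magnitude with probability at most $2e^{-L^2/2}$. With probability at least $1-1/T$, none does. On this event, bounding the bias parts by Cauchy–Schwarz gives the claim on $\|\epsilon_j\|_\infty$. Under (12) it also gives

$$\sum_{j\le J}\langle f_j,\epsilon_j\rangle\le16W\eta\sqrt{mK_{0:J}}\,(\sigma L+\mathcal B)\le8\tau^2\sqrt{K_{0:J}}\le1+\tfrac14K_{0:J}.\tag{13}$$

*Regret.* The identity $\eta\langle P_j,\Lambda_j\rangle=-\log\langle P_{j-1},e^{-\eta\Lambda_j}\rangle-K_j$ telescopes to

$$\eta\sum_{j\le J}\big(\langle P_j,\Lambda_j\rangle-\Lambda_j(\pi)\big)\le\log N-K_{0:J}.\tag{14}$$

The vector $y_j+\eta\Lambda_j$ is constant. With $\varrho_j=q^j-P_j-V_j\epsilon_j$, Lemma 3 and Cauchy–Schwarz give

$$\begin{aligned}\eta\langle q^j-P_j,\Lambda_j\rangle&=\langle f_j,\epsilon_j\rangle-\langle q^j-P_j,y_j''\rangle-\langle\varrho_j,y_j'\rangle\\&\le\langle f_j,\epsilon_j\rangle+12\tau^2K_j+\tfrac1{15}\sqrt{K_j}\,H(P_j,P_{j-3}).\end{aligned}$$

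Since $H(P_j,P_{j-3})\le\sqrt{K_j}+\sqrt{K_{j-1}}+\sqrt{K_{j-2}}$, the last terms sum to at most $K_{0:J}/5$. Combine this with (13) and (14), and note that $\frac14+\frac15+12\tau^2<\frac12$. ∎

*Proof of Theorem 1.* Suppose some pair in $\mathcal L$ has regret at most $R^\star\ge1$ on every prefix, from every starting slot. Then Algorithm 1 never passes the first level $R\ge R^\star$. A run at level $R$ has regret at most $R+2lZ$. Regret is subadditive over runs, and $|\mathcal L|=\mathcal O(\log^2T)$. Hence $\mathcal R_T=\tilde{\mathcal O}(R^\star)$.

For the pair $(T,0)$, both sums on the right of Lemma 2 are empty. This gives $R^\star=\tilde{\mathcal O}(\sqrt T)$ for arbitrary forecasts, which proves the first claim.

For the second claim, work on the event of Lemma 4 and assume $\Phi<\sqrt T$. Then $\Phi$ equals the inner maximum in (1). In particular $\mathcal B\le\Phi$ and $\sigma<T$, so $\sigma\le(\sigma^{2r}T)^{1/(2r+1)}\le\Phi$. Let $m$ be the largest number $2^id$ not exceeding

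$$\min\big\{k/3,\ \max\{d,\ \Phi^2/(\sigma+\mathcal B)^2\}\big\}.$$

Then

$$\sqrt m(\sigma+\mathcal B)\le2\sqrt d\,\Phi,\qquad m\ge\min\Big\{\frac k6,\ \frac{\Phi^2}{2(\sigma+\mathcal B)^2}\Big\}.\tag{15}$$

Let $1/\eta$ be the smallest power of two that is at least $4WL\sqrt d\,\Phi/\tau^2$. Then (12) holds and $1/\eta=\tilde{\mathcal O}(\Phi)$. If $1/\eta>T$, the trivial bound $\mathcal R_T\le2lZT$ suffices. Otherwise $(m,\eta)\in\mathcal L$.

It remains to bound the movement in Lemma 2. Put $h_j=H(P_j,P_{j-1})$. Lemma 3 gives $H(q^j,P_j)\le3\|\epsilon_j\|_\infty+h_{j-2:j}$. By the triangle inequality, there is an absolute constant $C$ with

$$\sum_{j=1}^JH(q^j,q^{j-1})^r\le C\sum_{j=0}^J\big(\|\epsilon_j\|_\infty^r+h_j^r\big).$$

There are at most $T/m$ terms. By (15), $\sum_j\mathcal B_j^r\le\sum_j(1+\mathcal B_j^2)\le T/m+3\mathcal B^2=\tilde{\mathcal O}(T/m)$. Lemma 4 and $\mu=\tilde{\mathcal O}(m^{1-r})$ therefore give

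$$\mu\sum_j\|\epsilon_j\|_\infty^r=\tilde{\mathcal O}\big(T(\eta\sigma/\sqrt m)^r\big).$$

The negative term of Lemma 4 pays for the leader's movement. Since $h_j^r\le\sqrt2h_j$ and $h_j^2\le K_j$, the difference $C\mu h_j^r-K_j/(2\eta)$ is nonpositive when $h_j\ge3C\mu\eta$. Otherwise it is at most $C\mu(3C\mu\eta)^r$. These differences sum to at most $\tilde{\mathcal O}(T(\eta/m)^r)$, which the preceding bound dominates because $\sigma\ge1$.

Lemmas 2 and 4 now show that, from every start and on every prefix, $\mathsf C(m,\eta)$ has regret at most

$$\tilde{\mathcal O}\Big(\frac1\eta+\sqrt m+T\Big(\frac{\eta\sigma}{\sqrt m}\Big)^r\Big)=\tilde{\mathcal O}\Big(\Phi+\frac{\sigma^rT}{\Phi^rk^{r/2}}+\frac{\sigma^r(\sigma+\mathcal B)^rT}{\Phi^{2r}}\Big)=\tilde{\mathcal O}(\Phi).$$

The first equality uses (15) and the second uses (1). ∎

For the linear costs of [1] there is no movement to pay for, and Lemma 4 alone gives a faster rate.

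**Proposition 1.** *Let $c_t(z)=\langle g_t,z\rangle$, with linear forecasts and $k>d$. Under Assumptions 1–3 with $\sigma\ge1$, a controller with no disturbance preview and no knowledge of $\sigma$ or $\mathcal B$ has $\mathcal R_T=\tilde{\mathcal O}(\min\{\sqrt T,\sigma+\mathcal B\})$ with probability at least $1-1/T$.*

*Proof.* Use as scores the forward costs of [1], $\Lambda_t(\pi)=\sum_{i=0}^d\langle g_{t+i},\Psi_iu_t^\pi\rangle$, with $g_t=0$ for $t>T$. Play $u_t=\mathbb E_{\pi\sim q^t}u_t^\pi$. By (2), the regret against $\pi$ on any interval is $\sum_t(\langle q^t,\Lambda_t\rangle-\Lambda_t(\pi))+\mathcal O(lZd)$.

Run (4) separately on each residue class modulo $d+1$. Earlier scores in a class are known exactly, so (11) holds with disjoint sets $I_j$ of at most $d+1$ slots. The proof of Lemma 4 applies with $m=d$. It gives regret $\tilde{\mathcal O}(1/\eta)$ on every prefix whenever (12) holds. Apply the restart scheme to these controllers, with dyadic $1/\eta\le T$, together with $\mathsf C(T,0)$. ∎

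## V. Lower Bounds

Consider the scalar system $A=0$, $B=1$, $w_t=1$. Let $\Pi$ consist of the two DAC policies $u_t=\pm w_{t-1}$. The same proof applies to the DAC class $|M|\le1$ with $p=1$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds for all $r\in[1,2]$, $\sigma\ge1$, $\mathcal B\ge0$ and $1\le k\le T$. For every controller, possibly randomized and with unbounded actions, there are costs and an oracle for which*

$$\mathbb E\,\mathcal R_T\ge\frac{c\,\Phi}{\sqrt{\log T}}-C.$$

*The costs satisfy Assumption 2 with $l=4$ and $\beta=6$. The oracle satisfies Assumption 3 with Gaussian noise, independent across slots, and deterministic bias of total size at most $\mathcal B$.*

*Proof.* Put $R=c\Phi/\sqrt{\log T}$. We may assume $R>C\ge1$, since otherwise zero costs suffice. Set $\varepsilon=4R/\sqrt T$ and $v=(R/T)^{1/r}\le1$.

*The costs.* Let $\psi(y)=\int_0^{|y|}\min\{s,1\}^{r-1}ds$. Draw $a_1,\dots,a_T$ independently from $\mathcal N(0,\varepsilon^2)$, and set

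$$c_t(x,u)=a_tu+\psi(u-x+1)+\psi\big((|u|-1)_+\big).$$

If $|a_t|\le1$, this cost is convex and $4$-Lipschitz. For $r>1$, the derivatives of $\psi$ and of $\psi((|\cdot|-1)_+)$ are $(r-1)$-Hölder with constant $2$, so $\beta=6$ is valid. With $u_0\doteq-1$, the middle term equals $\psi(u_t-u_{t-1})$.

Let $\hat u_t$ be $u_t$ clipped to $[-2,2]$, and put $\dot u_t=\hat u_t-\hat u_{t-1}$. We have $\psi(y)\ge(|y|-1)_+$ everywhere, and $\psi(y)\ge|y|^r/8$ on $[-4,4]$. The better benchmark policy pays at most $2-|a_{2:T}|$. So whenever all $|a_t|\le1$,

$$\mathcal R_T\ge Y\doteq\sum_t\Big(a_t\hat u_t+\tfrac18|\dot u_t|^r\Big)+|a_{2:T}|-2.\tag{16}$$

We extend the controller arbitrarily to other sequences, so that $Y$ is always defined. Note that $\mathbb E|a_{2:T}|\ge\varepsilon\sqrt T/2=2R$.

*The oracle.* The forecast is $c_t$ with $a_t$ replaced by $\tilde a_t$. Let $n_t$ be independent $\mathcal N(0,\sigma^2/4)$ variables. We choose $\tilde a_t$, an integer $h$, and a partition of the slots into consecutive blocks, of which the last may be short.

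1. If $\Phi\le(\sigma^rT/k^{r/2})^{1/(r+1)}$, take $\tilde a_t=a_t+n_t$, a single block, and $h=k$.
2. Otherwise, if $\mathcal B\le\sigma$, take $\tilde a_t=a_t+n_t$ and blocks of length $h=\lceil1/v\rceil$.
3. Otherwise, take blocks of length $h=\lceil384R^2\log T/\mathcal B^2\rceil$ and $\tilde a_t=a_t-\bar a_t+n_t$. Here $\bar a_t$ is the average of $a$ over the block containing $t$.

For small $c$, $h\le T$ in every case. In case 3 the oracle spends its bias on hiding the block sums, which are the part of the signal that is cheapest to act on.

Let $S_t$ be the sum of $a_s$ from $s=t$ to the end of the block containing $t$. Summation by parts gives

$$\sum_ta_t\hat u_t=\sum_{t\text{ first in its block}}\hat u_{t-1}S_t+\sum_t\dot u_tS_t.\tag{17}$$

Let $\mathcal G_t$ be generated by $a_1,\dots,a_{t-1}$, the controller's randomness, and the forecasts. In case 1 we include only the forecasts available at slot $t$. In cases 2 and 3 we include all of them. Both $\hat u_{t-1}$ and $\hat u_t$ are $\mathcal G_t$-measurable. In expectation we may thus replace $S_t$ in (17) by $X_t=\mathbb E[S_t\mid\mathcal G_t]$.

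After removing known terms, these forecasts have the form $\Gamma\alpha+n$, where $\alpha=(a_s)_{s\ge t}$ and $\|\Gamma\|_{\rm op}\le1$. The posterior mean of $\alpha$ is a centered Gaussian vector with covariance

$$\varepsilon^4\Gamma^\top\big(\varepsilon^2\Gamma\Gamma^\top+\tfrac{\sigma^2}4I\big)^{-1}\Gamma\preceq\nu^2I,\qquad\nu\doteq2\varepsilon^2/\sigma.$$

At most $h$ terms of $S_t$ have a nonzero posterior mean. So $X_t$ is a centered Gaussian with variance at most $h\nu^2$.

*The signal is weak.* We claim that, for small $c$,

$$\sqrt{6\operatorname{Var}(X_t)\log T}\le v^{r-1}/8.\tag{18}$$

Substituting $\nu$ and $v$, it suffices that

$$R^{r+1}(C_1h\log T)^{r/2}\le\sigma^rT,\qquad C_1\doteq6\cdot256^2.\tag{19}$$

In case 1, (19) follows directly from the condition that defines the case.

In case 2, $\Phi\le2(\sigma^{2r}T)^{1/(2r+1)}$. This is clear if $\Phi$ is at most the middle term of the maximum in (1). If instead $\Phi\le\mathcal B$, it follows from $\Phi\le\min\{\sigma,T\}$. Since $h\le2(T/R)^{1/r}$, (19) follows from $R^{2r+1}(2C_1\log T)^r\le\sigma^{2r}T$, which holds for small $c$.

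In case 3 with $h=1$, the forecasts are pure noise, so $X_t=0$ and (18) holds. If $h\ge2$, then $\Phi>\mathcal B$ for small $c$, and so $\Phi^{2r+1}\le(2\sigma\mathcal B)^rT$. Also $h\le768R^2\log T/\mathcal B^2$. Then (19) follows from $R^{2r+1}(768C_1)^{r/2}\log^rT\le(\sigma\mathcal B)^rT$, which holds for small $c$.

*The controller gains little.* If $|X_t|\le v^{r-1}/8$, then

$$\dot u_tX_t+\tfrac18|\dot u_t|^r\ge-v^r/8,$$

as one checks separately for $|\dot u_t|\ge v$ and $|\dot u_t|<v$. By (18), the opposite event has probability at most $2T^{-3}$. By Cauchy–Schwarz and $|\dot u_t|\le4$, it contributes at least $-1/T$ in expectation. The second sum in (17), together with the movement terms of $Y$, therefore has expectation at least $-R/8-1$.

The first sum in (17) has mean zero in case 1, because $\hat u_0$ is fixed. It has mean zero in case 3, because a Gaussian block sum is independent of earlier blocks and of all the centered forecasts. In case 2, (18) bounds its mean below by $-\lceil T/h\rceil v^{r-1}/4\ge-R/2$. Altogether, $\mathbb EY\ge R-3$.

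*Fixing the instance.* Let $\mathcal E$ be the event that every $a_t$ and every block sum is within $\sqrt{6\log T}$ standard deviations of zero. Then $\mathbb P(\mathcal E^c)\le4T^{-2}$. On $\mathcal E$, all $|a_t|\le1$ for small $c$.

The error $\Delta_t(\pi)$ is $\tilde a_t-a_t$ times a fixed vector of norm at most $\sqrt2$, so the noise satisfies Assumption 3. In case 3, on $\mathcal E$, the total squared bias is at most

$$2\sum_t\bar a_t^2\le12\varepsilon^2\lceil T/h\rceil\log T\le\frac{384R^2\log T}h\le\mathcal B^2.$$

Since $\mathbb EY^2=\mathcal O(T^2)$, Cauchy–Schwarz gives $\mathbb E[Y\mathbf 1_{\mathcal E}]\ge R-C>0$ for an absolute constant $C$. By (16), some fixed sequence $a$ in $\mathcal E$ has expected regret at least $R-C$. ∎

Proposition 1 and Theorem 2 show that, with noisy forecasts, linear costs are polynomially easier than convex ones. The two classes also differ in what must be known about the disturbances.

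**Proposition 2.** *Replace the disturbance preview by unbiased disturbance forecasts with bounded independent errors. Then every controller has $\mathbb E\,\mathcal R_T=\Omega(\sqrt T)$ on some instance, even with full lookahead and a fixed, known, smooth Lipschitz convex cost.*

*Proof.* Take $A=0$, $B=(1,0)^\top$ and $w_t=(1,s_te_t)$. The $s_t$ are uniform signs and the $e_t$ are uniform in $\{0,1\}$, all independent. The forecast $(1,s_t)$ is unbiased given the disturbances, and it is independent of $e_t$. With $y=x^{(1)}-1$, and $\psi$ as above for $r=2$, let

$$c(x)=\psi\big((y-2+4x^{(2)})_+\big)+\psi\big((y-2-4x^{(2)})_+\big)-y/2.$$

The cost in slot $t+1$ depends only on $u_t$ and $e_t$, which are independent. For $|u_t|\le1$ it equals $\frac32e_t+(e_t-\frac12)u_t$. Its mean over $e_t$ is convex in $u_t$ and equals $3/4$ on $[-1,1]$, so it is at least $3/4$ everywhere. The better of the DAC policies $u_t=\pm w_{t-1}^{(1)}$ improves on this in total by $\mathbb E\big|\sum_{t=2}^{T-1}(e_t-\frac12)\big|=\Omega(\sqrt T)$. Some fixed disturbance sequence attains at least this average regret. ∎

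## VI. Conclusion

We determined, up to logarithmic factors, the minimax policy regret of NSC with persistently noisy cost forecasts, jointly in the noise, bias, lookahead and smoothness. An oracle whose errors never shrink can lower the regret from $\sqrt T$ to $T^{1/3}$ or $T^{1/5}$, and the controller need not trust it to obtain this gain.

The result concerns achievable regret against an oblivious adversary. `OptEW-C` stores a weight for each policy, so on a DAC net its running time is exponential in the number of parameters. We leave open a polynomial-time implementation, and the sharp dependence on the dimension and on $\delta$.
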